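# Mean–Variance Efficient Frontiers with Bankruptcy Prohibition: A Classification for Continuous Prices

Claude

*Autonomous unpublished manuscript*

The mean–variance problem with bankruptcy prohibition is inverted: which curves can be efficient frontiers? The question is answered for semimartingale markets with continuous prices and a square-integrable deflator, where the market may be incomplete and the interest rate random. Apart from conditions at its two ends, a curve is such a frontier if and only if the minimal variance has a convex derivative with respect to the target mean. Every such frontier is, up to an additive constant in the variance, the frontier of a complete market with one stock, whose deflator is unique in law. The constant vanishes when a riskless bond is traded. Next, for zero interest rate, the efficient payoffs are compared with the put options that are efficient in this complete market. They have no greater probability of ruin and no smaller third moment, and they are themselves puts on one deflator exactly when the inefficient branches of the two frontiers also agree. Finally, again for zero interest rate, the bounded initial arcs of frontiers that can occur when prices jump are characterized. They form a strictly larger class.

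**KEY WORDS:** Mean–variance portfolio selection, bankruptcy prohibition, efficient frontier, inverse problem, incomplete market, deflator

## 1 INTRODUCTION

The efficient frontier is the central object of the portfolio theory of Markowitz (1952). For each target $z$ of expected terminal wealth it records the least variance $J(z)$ with which the target can be met. If positions are unrestricted and wealth may become negative, then $J$ is a parabola. This holds in a single period (Merton (1972)) and in continuous time, whether the market is complete (Zhou and Li (2000)) or not (Lim (2004)).

Bielecki, Jin, Pliska and Zhou (2005), henceforth BJPZ, showed that the picture changes once bankruptcy is prohibited; see also Korn and Trautmann (1995). In a complete Brownian market with deflator $\rho$ and unit initial wealth, the efficient payoff is a put option $(\lambda-\mu\rho)^+$, and the frontier is given by

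$$
J(z)=\lambda z-\mu-z^2,\qquad E(\lambda-\mu\rho)^+=z,\qquad E[\rho(\lambda-\mu\rho)^+]=1. \tag{1.1}
$$

This curve is in general not a parabola, and it involves the whole law of $\rho$.

An incomplete market has many deflators. The duality method of He and Pearson (1991) and Karatzas, Lehoczky, Shreve and Xu (1991) attaches a fictitious complete market to each investor, but that market changes with the investor's preferences. Accordingly the efficient payoffs need not be puts on a common asset. One would expect the frontier to be an envelope of curves of the form (1.1), rather than one of them.

Which curves, then, are efficient frontiers, and what does a frontier reveal about its market? We answer this for all markets with continuous prices and a square-integrable deflator. The frontiers are the curves with $J'''\ge0$, subject to conditions at the two ends. Each of them is exactly of the form (1.1), plus a constant, for one law of $\rho$ that serves all targets at once. The constant is zero if a riskless bond is traded. In that case the efficient frontier cannot distinguish an incomplete market from a complete one.

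Section 2 sets up the model. In Section 3 we derive the third-order condition from the fact that ruin events are nested. Section 4 constructs the equivalent complete market, which we call the twin, and proves the classification (Theorem 4.1). The interest rate is zero in the next two sections. In Section 5 we compare the efficient payoffs with the puts of the twin, and we show that the *inefficient* branch of the frontier decides whether the put description survives. In Section 6 we show that continuity of prices cannot be dropped, by characterizing the bounded initial arcs that jumps can produce. Section 7 concludes.

Closest to our work is Li and Xu (2016), who reduce the problem with cone constraints and deterministic coefficients to that of BJPZ. There a single modified risk premium is optimal for every target. Xia (2005) identifies the efficient portfolios of an incomplete continuous market with solutions of a quadratic partial hedging problem, and truncated payoffs already appear in the dual bounds of Hansen and Jagannathan (1991). For expected utility, Kramkov and Sîrbu (2006) and Mostovyi, Sîrbu and Zariphopoulou (2021) study markets that behave like complete ones because some deflator stochastically dominates all others. The latter authors show that higher-order monotonicity properties then pass from the utility to the value function. We assume no dominant deflator. That value functions can inherit third-derivative inequalities is an idea of Carroll and Kimball (1996); see also Muraviev (2011). Kinks of single-period frontiers under short-sale restrictions were studied by Dybvig (1984). To our knowledge the classification and the existence of the twin are new.

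## 2 PROBLEM FORMULATION

Let $(\Omega,\mathcal F,P,\{\mathcal F_t\}_{0\le t\le T})$ satisfy the usual conditions, with $\mathcal F_0$ trivial, and let $L^2=L^2(\mathcal F_T)$.

**Notation.** We write $\alpha^+=\max\{\alpha,0\}$ and $\alpha_+^2=(\alpha^+)^2$. Relations between random variables hold almost surely.

The bank account $S_0$ is a strictly positive continuous semimartingale with $S_0(0)=1$ and $S_0(T)\in L^2$. The stocks $S_1,\dots,S_m$ are real-valued semimartingales, and $\tilde S=(S_1,\dots,S_m)/S_0$. Let $\mathcal Q$ be the set of probabilities $Q\sim P$ under which $\tilde S$ is a local martingale and for which the *deflator*

$$
\rho=S_0(T)^{-1}\,dQ/dP
$$

belongs to $L^2$. Throughout, a *market* is such a model with $\mathcal Q\neq\emptyset$.

DEFINITION 2.1. A wealth process $x(t)=S_0(t)[x(0)+\int_0^tH\,d\tilde S]$ is *admissible* if $x(T)\in L^2$ and $x/S_0$ is a $Q$-martingale for every $Q\in\mathcal Q$. The space of its possible terminal values, called *payoffs*, is denoted by $\mathcal M$. The market is *complete* if $\mathcal M=L^2$, and *continuous* if all prices have continuous paths.

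This notion of admissibility follows Delbaen and Schachermayer (1996). The model of BJPZ is a complete continuous market. A payoff $X$ has the price $p(X)=x(0)=E[\rho X]$, for any deflator $\rho$. By the martingale property, $x(\cdot)\ge0$ if and only if $x(T)\ge0$.

The space $\mathcal M$ is closed. Indeed, for a vector local martingale, the terminal values of those stochastic integrals that are uniformly integrable martingales form a closed subspace of $L^1$ (Yor (1978); Delbaen and Schachermayer (2006), Chapter 15). If payoffs converge in $L^2$, their discounted values converge in $L^1(Q)$ for every $Q\in\mathcal Q$. The quoted theorem, applied under one $Q$, represents the limit. Doob's inequality shows that the representing process is a martingale under every other $Q$.

We normalize the initial wealth to $1$ and put

$$
\mathcal C=\{X\in\mathcal M:X\ge0\},\qquad \mathcal A=\{X\in\mathcal C:p(X)=1\}.
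$$

The set $\mathcal A$ is closed and convex, and it contains $S_0(T)$. The *variance minimizing frontier* is

$$
J(z)=\inf\{\operatorname{Var}X:\ X\in\mathcal A,\ EX=z\},\qquad z\in\mathbb R,
$$

with $J(z)=\infty$ for an infeasible target.

PROPOSITION 2.1. *In any market $J$ is lower semicontinuous, and the infimum is attained uniquely when it is finite. Moreover, $J(z)-cz^2$ is convex for some $c>0$, and $J(z)/z^2\to\infty$ as $z\to\infty$.*

*Proof.* The first assertions follow from weak compactness of bounded sets and strict convexity of the norm in $L^2$. Fix a deflator $\rho$ and choose $c>0$ with $c\operatorname{Var}\rho\le(E\rho)^2$. A payoff $g$ of price zero satisfies $Eg\,E\rho=-\operatorname{Cov}(g,\rho)$, so

$$
\operatorname{Var}g-c(Eg)^2\ge0. \tag{2.1}
$$

Hence $\operatorname{Var}X-c(EX)^2$ is convex on $\mathcal A$, and so is its partial infimum $J(z)-cz^2$. Finally, suppose that $X_n\in\mathcal A$, that $z_n=EX_n\to\infty$, and that $X_n/z_n$ is bounded in $L^2$. A weak limit point $Y\ge0$ would satisfy $EY=1$ and $E[\rho Y]=0$, which is impossible. $\square$

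Thus $J$ has a unique minimizer $z_0$, and $z_0>0$. The *efficient frontier* is the restriction of $J$ to $[z_0,\infty)$. If a riskless bond is traded, that is, if $1\in\mathcal M$, then $J(z_0)=0$.

For $\lambda\in\mathbb R$ let $X_\lambda$ be the point of $\mathcal A$ nearest to the constant $\lambda$. Then

$$
w(\lambda):=E(\lambda-X_\lambda)^2=\min_z\{J(z)+(\lambda-z)^2\}, \tag{2.2}
$$

and the minimum is attained at $\zeta(\lambda):=EX_\lambda$. We use the standard properties of such an envelope (Rockafellar (1970), Section 31). The function $\zeta$ is nondecreasing and $1$-Lipschitz, and

$$
w'(\lambda)=2(\lambda-\zeta(\lambda)),\qquad \zeta(\lambda)=z\iff 2(\lambda-z)\in\partial J(z),\qquad J(z)=\sup_\lambda\{w(\lambda)-(\lambda-z)^2\}. \tag{2.3}
$$

In particular $z_0$ is the unique zero of $w'$, and $\zeta(z_0)=z_0$. For $z\ge z_0$ the supremum may be taken over $\lambda\ge z_0$. So *the restrictions of $J$ and $w$ to $[z_0,\infty)$ determine each other.* The $X_\lambda$ with $\lambda\ge z_0$ are all the efficient payoffs, except possibly one of maximal mean.

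Every nonzero element of $\mathcal C$ is a positive multiple of an element of $\mathcal A$. The projection property of $X_\lambda$ therefore reads

$$
E[(\lambda-X_\lambda)X]\le\mu(\lambda)\,p(X)\quad\text{for all }X\in\mathcal C, \tag{2.4}
$$

where $\mu(\lambda):=E[(\lambda-X_\lambda)X_\lambda]=\tfrac12\lambda w'(\lambda)-w(\lambda)$.

## 3 SHAPE OF THE EFFICIENT FRONTIER

Continuity of prices enters through the following monotonicity. Its proof is the familiar coupling at a first meeting time; compare Hobson (1998).

LEMMA 3.1. *In a continuous market, $X_{\lambda_2}/\lambda_2\le X_{\lambda_1}/\lambda_1$ whenever $0<\lambda_1<\lambda_2$.*

*Proof.* Let $x_i(\cdot)$ be the wealth process of $X_{\lambda_i}/\lambda_i$, so that $x_1(0)>x_2(0)$. The payoff $x_i(T)$ is the unique minimizer of $E(1-X)^2$ among the $X\in\mathcal C$ of price $1/\lambda_i$.

Let $\tau$ be the first time at which $x_1=x_2$, with $\tau=\infty$ if there is none, and exchange the two strategies at $\tau$. The resulting processes $x_1^*,x_2^*$ are admissible and nonnegative, and they have the original initial values. In every state the unordered pairs $\{x_1^*(T),x_2^*(T)\}$ and $\{x_1(T),x_2(T)\}$ coincide. The sum of the two costs is therefore unchanged, so both new payoffs are optimal. By uniqueness, $x_1(T)=x_2(T)$ on $\{\tau\le T\}$. On $\{\tau=\infty\}$, continuity gives $x_1(T)>x_2(T)$. $\square$

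Thus the ruin events $\{X_\lambda=0\}$ increase with $\lambda$. This allows us to extrapolate backwards from two efficient payoffs without causing bankruptcy.

LEMMA 3.2. *In a continuous market, $w'$ is convex on $(0,\infty)$. Equivalently, $\zeta$ is concave there.*

*Proof.* Fix $0<\lambda_1<\lambda_2$, and let $X(\lambda)$ be the affine function of $\lambda$ with $X(\lambda_i)=X_{\lambda_i}$. Each $X(\lambda)$ is a payoff of price $1$. By Lemma 3.1,

$$
X(0)=\frac{\lambda_2X_{\lambda_1}-\lambda_1X_{\lambda_2}}{\lambda_2-\lambda_1}\ge0 .
$$

Hence $X(\lambda)\in\mathcal A$ for $0\le\lambda\le\lambda_2$. On this interval the quadratic polynomial $q(\lambda)=E(\lambda-X(\lambda))^2$ dominates $w$, with equality at $\lambda_1$ and $\lambda_2$. Since $\lambda_1$ is an interior point, $q'(\lambda_1)=w'(\lambda_1)$, while $q'(\lambda_2)\le w'(\lambda_2)$. Consequently

$$
\frac1{\lambda_2-\lambda_1}\int_{\lambda_1}^{\lambda_2}w'(\lambda)\,d\lambda=\frac{q'(\lambda_1)+q'(\lambda_2)}2\le\frac{w'(\lambda_1)+w'(\lambda_2)}2 .
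$$

A continuous function that is not convex lies strictly above one of its chords on the interior of some interval, and it violates this inequality there. $\square$

DEFINITION 3.1. Let $z_0>0$, and let $J:[z_0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with a finite minimum at $z_0$. Put $\bar z=\sup\{z:J(z)<\infty\}$. We call $J$ *regular* if

- (R1) on $[z_0,\bar z)$ the function $J$ is differentiable, $J'$ is convex, and $J'(z_0)=0$;
- (R2) $J''(z_0+)>0$, and $J(z)/z^2\to\infty$ as $z\to\infty$.

When $\bar z=z_0$ the conditions on derivatives are void.

LEMMA 3.3. *Let $J$ be as in the first sentence of Definition 3.1. Extend it by $\infty$ to the left of $z_0$, and define $w$ and $\zeta$ as the minimum and the minimizer in (2.2). Then (R1) holds if and only if $\zeta$ is concave on $[z_0,\infty)$. Moreover, $J$ is regular if and only if there is a finite random variable $\Lambda\ge z_0$ with $P(\Lambda=z_0)>0$ such that*

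$$
w(\lambda)=J(z_0)+E(\lambda-\Lambda)_+^2,\qquad\lambda\ge z_0. \tag{3.1}
$$

*In that case the law of $\Lambda$ is unique, and $\bar z=E\Lambda$.*

*Proof.* If $\bar z=z_0$, then $\zeta\equiv z_0$ and $\Lambda\equiv z_0$. So let $\bar z>z_0$. By (2.3), $\sup\zeta=\bar z$, and $\zeta$ takes the value $z$ exactly on the set $z+\frac12\partial J(z)$.

A continuous nondecreasing function is concave if and only if it increases strictly until it reaches its supremum and has a convex inverse up to that point. For $\zeta$ on $[z_0,\infty)$, strict increase means that $J$ is differentiable on $[z_0,\bar z)$ with $J'(z_0)=0$. The inverse is then $z+\frac12J'(z)$. This proves the first assertion.

Under (R1) we have $\zeta'(z_0+)=(1+\frac12J''(z_0+))^{-1}$. Also, $\zeta'(\infty)=0$ if and only if $\bar z<\infty$ or $J'(z)/z\to\infty$. As $J'$ is convex, the latter alternative holds if and only if $J(z)/z^2\to\infty$. Thus $J$ is regular if and only if $\zeta$ is concave with $\zeta'(z_0+)<1$ and $\zeta'(\infty)=0$. Equivalently, $\zeta(\lambda)=E\min\{\lambda,\Lambda\}$ for a variable $\Lambda$ as stated, whose law is given by $P(\Lambda>\lambda)=\zeta'(\lambda+)$. Since $w'=2(\lambda-\zeta)$ and $w(z_0)=J(z_0)$, this is (3.1). $\square$

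THEOREM 3.1. *The efficient frontier of a continuous market is regular.*

*Proof.* Lemmas 3.2 and 3.3 give (R1). Proposition 2.1 then gives (R2). $\square$

REMARK 3.1. In particular the frontier has no kink in the interior of its range, and $J''$ never decreases. Any four equally spaced feasible targets with $z\ge z_0$ satisfy
$$J(z+3h)-3J(z+2h)+3J(z+h)-J(z)\ge0 .$$

## 4 EXISTENCE AND UNIQUENESS OF THE COMPLETE TWIN

We now convert the variable $\Lambda$ into a deflator. The conversion turns out to be an involution. For a random variable $Y$ with values in $(0,\infty)$, put

$$
\Phi_Y(x)=E[Y(1-xY)^+],\qquad x>0 .
$$

Then

$$
2\int_x^\infty\Phi_Y(s)\,ds=E(1-xY)_+^2 . \tag{4.1}
$$

So $\Phi_Y$ belongs to the class $\mathcal K$ of nonnegative, nonincreasing, convex functions on $(0,\infty)$ with integral $1/2$.

Conversely, each $\Phi\in\mathcal K$ equals $\Phi_Y$ for exactly one law of $Y$. This is the classical representation of Williamson (1956). Indeed, $\Phi(x)=\int(s-x)^+\Phi''(ds)$ and $\int s^2\Phi''(ds)=1$, and $\Phi=\Phi_Y$ means that $1/Y$ has the law $s^2\Phi''(ds)$.

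For $\Phi\in\mathcal K$, let $\Phi^*$ be its inverse function on $(0,\Phi(0+))$, extended by zero. The region under $\Phi^*$ is the mirror image of the region under $\Phi$. Hence $\Phi^*\in\mathcal K$ and $\Phi^{**}=\Phi$. We call $\Lambda$ and $\rho$ *conjugate* if $\Phi_\rho=\Phi_\Lambda^*$. Every law on $(0,\infty)$ has exactly one conjugate law.

LEMMA 4.1. *Let $\Lambda$ and $\rho$ be conjugate, and let $z_0=\operatorname{ess\,inf}\Lambda$. Then $E\rho=1/z_0$. Moreover, $\rho\in L^2$ if and only if $z_0>0$ and $P(\Lambda=z_0)>0$.*

*Proof.* The function $\Phi_\Lambda$ is positive exactly on $(0,1/z_0)$, so $E\rho=\Phi_\rho(0+)=1/z_0$. If $z_0>0$, then the left derivative of $\Phi_\Lambda$ at $1/z_0$ is $-z_0^2P(\Lambda=z_0)$. Its reciprocal is $\Phi_\rho'(0+)=-E\rho^2$. $\square$

The form of the payoff in the next result is that of BJPZ. What we need is the expression for its cost in terms of $\Lambda$.

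PROPOSITION 4.1. *In a complete market with deflator $\rho$, let $\Lambda$ be conjugate to $\rho$. Then $z_0=1/E\rho$, and for $\lambda\ge z_0$,*

$$
X_\lambda=(\lambda-\mu(\lambda)\rho)^+,\qquad \mu(\lambda)=E[\Lambda(\lambda-\Lambda)^+],\qquad w(\lambda)=E(\lambda-\Lambda)_+^2 .
$$

*Proof.* The constant $1/E\rho$ belongs to $\mathcal A$. This identifies $z_0$ and settles the case $\lambda=z_0$.

For $\lambda>z_0$ put $x=1/\lambda$ and $k=\Phi_\Lambda(x)>0$, so that $\Phi_\rho(k)=x$. The payoff $X=\lambda(1-k\rho)^+$ has price $1$. In each state it minimizes $(\lambda-y)^2+2\lambda k\rho y$ over $y\ge0$. Hence $X=X_\lambda$ and $\mu(\lambda)=\lambda k$. Next,
$$\min\{1,u\}^2=1-(1-u)_+^2-2u(1-u)^+\qquad\text{for }u\ge0 .$$
Applying this with $u=k\rho$ and using (4.1), we obtain

$$
\frac{w(\lambda)}{\lambda^2}=2\int_0^k(\Phi_\rho(s)-x)\,ds=2\int_x^\infty\Phi_\Lambda(s)\,ds=E(1-x\Lambda)_+^2 .
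$$

The middle equality computes the same area in two ways. $\square$

LEMMA 4.2. *Every law on $(0,\infty)$ with a finite second moment is the law of the deflator in a complete continuous market with one stock and a constant interest rate.*

*Proof.* Take the filtration of a Brownian motion $W$, and let $\rho$ be a function of $W(T)$ with the given law. Choose $r$ with $e^{-rT}=E\rho$. The positive martingale $D(t)=E[\rho\,|\,\mathcal F_t]/E\rho$ satisfies $dD=-D\theta\,dW$ for some $\theta$ with $\int_0^T\theta^2dt<\infty$. Put $S_0(t)=e^{rt}$ and $dS_1=S_1[(r+\theta)\,dt+dW]$. By Girsanov's theorem and martingale representation, $dQ=D(T)\,dP$ defines the only equivalent local martingale measure, and every $Q$-integrable claim is replicable. In particular $\mathcal M=L^2$. $\square$

We can now state the classification.

THEOREM 4.1. *For $z_0>0$ and $J:[z_0,\infty)\to[0,\infty]$ with $J(z_0)<\infty$, the following are equivalent.*

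1. *$J$ is the efficient frontier of a continuous market.*
2. *$J$ is regular.*
3. *$J-J(z_0)$ is the efficient frontier of a complete market.*

*The law of the deflator in (3) is determined by $J$. The complete market may be taken continuous, with one stock and a constant interest rate.*

*Proof.* Theorem 3.1 shows that (1) implies (2).

Assume (2). Take $\Lambda$ from Lemma 3.3, and let $\hat\rho$ be conjugate to it. By Lemma 4.1, $\hat\rho\in L^2$ and $E\hat\rho=1/z_0$. By Proposition 4.1, the market that Lemma 4.2 builds from $\hat\rho$ has the function $w-J(z_0)$ on $[z_0,\infty)$. Its efficient frontier is therefore $J-J(z_0)$. This proves (3). Conversely, in any complete market with this frontier, Proposition 4.1 shows that the conjugate of the deflator satisfies (3.1). That determines its law, and hence the law of the deflator.

Finally assume (3), and let $\Lambda$ be conjugate to the deflator. Put $c=P(\Lambda=z_0)>0$ and $d=(J(z_0)/c)^{1/2}$. Choose $\alpha>0$ with $\alpha d<z_0$, and set

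$$
k_1=z_0-\alpha d,\qquad k_2=z_0+\frac d\alpha,\qquad c_1=\frac c{1+\alpha^2},\qquad c_2=c-c_1 .
$$

Then

$$
c_1(\lambda-k_1)^2+c_2(\lambda-k_2)^2=J(z_0)+c(\lambda-z_0)^2. \tag{4.2}
$$

Let $\Lambda_1$ have the law $(1-c_2)^{-1}[c_1\delta_{k_1}+P(\Lambda\in\cdot\,,\ \Lambda>z_0)]$. By Lemma 4.1 its conjugate law has a finite second moment and mean $1/k_1$.

On a Brownian filtration, choose $A\in\mathcal F_{T/2}$ with $P(A)=1-c_2$, and keep both prices equal to $1$ until $T/2$. On $A$, run afterwards the market of Lemma 4.2, driven by the Brownian increments after $T/2$, with a deflator $\rho_1$ conjugate to $\Lambda_1$. Off $A$, let both prices move at a constant rate to $k_2$. This is a continuous market, and $\rho_1\mathbf 1_A+k_2^{-1}\mathbf 1_{A^c}$ is a deflator.

Every $X\in\mathcal A$ equals $k_2$ off $A$ and satisfies $E[\rho_1X\,|\,A]=1$. By the pointwise minimization in Proposition 4.1, the best such $X$ is a put on $\rho_1$ on the event $A$. This payoff is admissible, because on $A$ all $Q\in\mathcal Q$ give the same conditional law to the increments after $T/2$. Thus, for $\lambda\ge z_0$, (4.2) yields

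$$
w(\lambda)=c_2(\lambda-k_2)^2+(1-c_2)E(\lambda-\Lambda_1)_+^2=J(z_0)+E(\lambda-\Lambda)_+^2 .
$$

Since $w'(z_0)=0$, the efficient frontier of this market starts at $z_0$, and it equals $J$. $\square$

We call the complete market in (3) the *twin*. Objects belonging to it carry a hat.

COROLLARY 4.1. *Consider a continuous market, and let $z_0<z<\bar z$. Put*

$$
\lambda=z+\tfrac12J'(z),\qquad \mu=\tfrac12zJ'(z)-J(z)+J(z_0). \tag{4.3}
$$

*Then $E(\lambda-\mu\hat\rho)^+=z$, $E[\hat\rho(\lambda-\mu\hat\rho)^+]=1$, and $J(z)=J(z_0)+\lambda z-\mu-z^2$.*

*Proof.* Apply (2.3), the formula for $\mu(\lambda)$ after (2.4), and Proposition 4.1 in the twin. $\square$

So formula (1.1) holds in every continuous market with a riskless bond, however incomplete. The first identity also recovers the put function $\eta\mapsto E(\eta-\hat\rho)^+$ from the frontier, in the manner of Breeden and Litzenberger (1978).

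## 5 EFFICIENT PORTFOLIOS AND PUT OPTIONS

Throughout this section the market is continuous and $S_0\equiv1$. Thus $z_0=1$, $J(1)=0$ and $E\hat\rho=1$. The market and its twin share $w$, $\zeta$ and $\mu$ on $[1,\infty)$. Hence, for $\lambda>1$, the payoff $X_\lambda$ and the put
$$\hat X_\lambda=(\lambda-\mu(\lambda)\hat\rho)^+$$
have the same mean and variance. Lemma 3.1 with $\lambda_1=1$ gives $X_\lambda\le\lambda$.

As $\lambda$ increases from $1$ to $\infty$, the ratio $\eta=\lambda/\mu(\lambda)=1/\Phi_\Lambda(1/\lambda)$ decreases strictly from $\infty$ to
$$a:=1/E\Lambda=1/\bar z=\operatorname{ess\,inf}\hat\rho .$$
Define $Y_\eta=X_\lambda/\mu(\lambda)$ for $\eta>a$, and $Y_\eta=0$ for $\eta\le a$. For every $\eta$, the variables $Y_\eta$ and $\hat Y_\eta=(\eta-\hat\rho)^+$ have the same first two moments. Moreover,

$$
E[(\eta-Y_\eta)X]\le p(X)\quad\text{for all }X\in\mathcal C,\quad\text{with equality for }X=Y_\eta. \tag{5.1}
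$$

For $\eta>a$ this is (2.4). For $\eta\le a$ it follows from the definition of $\bar z$.

THEOREM 5.1. *For all $\lambda>1$ and $h>0$,*

$$
E(h-X_\lambda)_+^2\le E(h-\hat X_\lambda)_+^2,\qquad P(X_\lambda=0)\le P(\hat X_\lambda=0),\qquad EX_\lambda^3\ge E\hat X_\lambda^3 .
$$

*If the third moments agree, then $X_\lambda$ and $\hat X_\lambda$ have the same law.*

*Proof.* Let $\xi=\eta-h$. By (5.1),
$$E[(\eta-Y_\eta)Y_\xi]\le p(Y_\xi)=E[(\xi-Y_\xi)Y_\xi].$$
Hence $EY_\xi^2\le E[(Y_\eta-h)^+Y_\xi]$. The Cauchy–Schwarz inequality now gives

$$
E(Y_\eta-h)_+^2\ge EY_\xi^2=E(\hat Y_\eta-h)_+^2. \tag{5.2}
$$

Subtracting the two sides from the common value $E(Y_\eta-h)^2=E(\hat Y_\eta-h)^2$ and rescaling yields the first inequality. Dividing that inequality by $h^2$ and letting $h\downarrow0$ yields the second. Integrating (5.2) over $h>0$ yields the third. If the third moments agree, then (5.2) is an equality for all $h>0$, and this determines the law. $\square$

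The bound on the probability of ruin can be read from the frontier alone.

COROLLARY 5.1. *Let $1<z<\bar z$ be a point at which $J''$ exists. The efficient payoff $X$ with mean $z$ satisfies*

$$
P(X=0)\le\frac{2JJ''-J'^2}{2JJ''-J'^2+4J-4zJ'+2z^2J''},
$$

*where $J$ and its derivatives are evaluated at $z$. Equality holds in a complete market.*

*Proof.* Regard $\lambda$ and $\mu$ in (4.3) as functions of $z$. Then $\eta=\lambda/\mu=1/\Phi_\Lambda(1/\lambda)$ has a strictly negative derivative. Differentiating $E(\eta-\hat\rho)^+=z/\mu$ from the right in $z$ gives
$$P(\hat\rho<\eta)=\frac{\mu-z\mu'}{\lambda'\mu-\lambda\mu'} .$$
Substituting (4.3) shows that $P(\hat\rho\ge\eta)$ is the stated fraction. Now apply Theorem 5.1. $\square$

We next determine when the efficient payoffs are puts on one asset.

THEOREM 5.2. *The following are equivalent.*

- (a) *There is a deflator $\rho^*$ with $X_\lambda=(\lambda-\mu(\lambda)\rho^*)^+$ for all $\lambda>1$.*
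- (b) *$EX_\lambda^3=E\hat X_\lambda^3$ for all $\lambda>1$.*
- (c) *$P(X_\lambda=0)=P(\hat X_\lambda=0)$ for all $\lambda>1$.*
- (d) *The entire variance minimizing frontier, including its inefficient branch, is that of a complete market.*

*Proof.* We first show that (a) is equivalent to the following statement.

- (a′) There is a $[0,\infty]$-valued random variable $Z$ with $Y_\eta=(\eta-Z)^+$ for all $\eta$.

Under (a), the identity holds with $Z=\rho^*$ for $\eta>a$. It extends to $\eta\le a$ because $EY_\eta\to0$ as $\eta\downarrow a$.

Under (a′), we have $E(\eta-Z)^+=E(\eta-\hat\rho)^+$ for all $\eta$, so $Z$ has the law of $\hat\rho$. In particular $Z>0$, $EZ=1$ and $Z\in L^2$. Letting $\eta\to\infty$ in (5.1) gives $E[ZX]\le p(X)$ on $\mathcal C$. For a bounded payoff $X$, apply this to $\|X\|_\infty\pm X$ to get $E[ZX]=p(X)$. Take $X=S_i(\tau)$, where $\tau\le T$ is any stopping time up to which $S_i$ is bounded. It follows that the stocks are local martingales under $Z\,dP$. So $Z$ is a deflator, and (a) holds.

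The equality of laws just noted shows that (a) implies (b). By Theorem 5.1, (b) implies (c).

*(c) implies (a′).* Using (5.1) at $\eta$ and at $\xi$ and adding, we find

$$
E(Y_\eta-Y_\xi)^2\le(\eta-\xi)(EY_\eta-EY_\xi).
$$

Thus $\eta\mapsto Y_\eta$ is Lipschitz in $L^2$. It is therefore differentiable almost everywhere and is the integral of its derivative $\dot Y_\eta$. At a point of differentiability,
$$E\dot Y_\eta^2\le E\dot Y_\eta=P(\hat\rho<\eta).$$
Also $\dot Y_\eta=0$ on $\{Y_\eta=0\}$, because all $Y_\xi$ are nonnegative. Hence, by (c),

$$
E\big(\dot Y_\eta-\mathbf 1_{Y_\eta>0}\big)^2\le P(Y_\eta>0)-P(\hat\rho<\eta)=0 .
$$

So $Y_\eta=\int_0^\eta\mathbf 1_{Y_\xi>0}\,d\xi$. By Lemma 3.1 the events $\{Y_\xi>0\}$ increase with $\xi$. Thus (a′) holds with $Z=\inf\{\xi\in\mathbb Q:Y_\xi>0\}$.

*(a) implies (d).* The closed space $\mathcal M$ contains all puts on $\rho^*$. It therefore contains all square-integrable functions of $\rho^*$. Replacing a nonnegative $X$ by $E[X\,|\,\rho^*]$ preserves its sign, its mean and $E[\rho^*X]$, and it does not increase the variance. So $J(z)$ can be computed by minimizing over functions of $\rho^*$. The same is true in the twin, and $\rho^*$ and $\hat\rho$ have the same law.

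*(d) implies (a′).* The function

$$
F(\alpha,\beta)=\sup_{X\in\mathcal C}\{2\alpha EX-2\beta p(X)-EX^2\}=\sup_{x\ge0,\ J(z)<\infty}\{2x(\alpha z-\beta)-x^2(J(z)+z^2)\}
$$

depends only on $J$. By Theorem 4.1, the complete market in (d) has a deflator with the law of $\hat\rho$. Pointwise maximization in that market gives $F(\alpha,\beta)=E(\alpha-\beta\hat\rho)_+^2$.

Let $Z\in\mathcal M$ represent the price functional, so that $p(X)=E[ZX]$ on $\mathcal M$ and $EZ=1$. It is known that $Z\ge0$ (Schweizer (1996)). Indeed, $Z/p(Z)$ is the unique payoff of price $1$ with least norm, and stopping its wealth process at zero does not increase the norm. Hence $Z\in\mathcal C$, and $EZ^2=F(0,-1)=E\hat\rho^2$.

Pointwise maximization also gives $F(\alpha,\beta)\le E(\alpha-\beta Z)_+^2$. Therefore

$$
E(\eta-\hat\rho)^2=F(\eta,1)+F(-\eta,-1)\le E(\eta-Z)^2=E(\eta-\hat\rho)^2 .
$$

It follows that $F(\eta,1)=E(\eta-Z)_+^2$. By (5.1) the supremum $F(\eta,1)$ is attained at $Y_\eta$. So $Y_\eta$ is the pointwise maximizer $(\eta-Z)^+$. $\square$

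The inefficient branch is indispensable in (d), as the next result shows.

PROPOSITION 5.1. *Every regular $J$ with $z_0=1$, $J(1)=0$ and $\bar z>1$ is the efficient frontier of a continuous market with $S_0\equiv1$ in which (a) fails.*

*Proof.* Use the two-regime market from the proof of Theorem 4.1, where now $k_1=k_2=1$. Off $A$ we have $X_\lambda=1$, so (a) would force $\rho^*=(\lambda-1)/\mu(\lambda)$ there for all $\lambda>1$. But
$$\frac{\mu(\lambda)}{\lambda-1}=E\Big[\Lambda\,\frac{(\lambda-\Lambda)^+}{\lambda-1}\Big]$$
is not constant, because $P(\Lambda>1)>0$. $\square$

This applies in particular to the zero-interest Black–Scholes frontier computed by BJPZ.

EXAMPLE 5.1. Suppose that, with probability $1/2$ each, prices stay frozen or the investor faces a complete market whose deflator takes the values $1/2$ and $3/2$ with equal probabilities. Assume, as above, that the regime cannot be hedged. Then $\Lambda$ takes the values $1$ and $6$ with probabilities $9/10$ and $1/10$. The twin deflator takes the values $2/3$ and $4/3$ with equal probabilities. Both markets have the efficient frontier $J(z)=9(z-1)^2$ on $[1,3/2]$.

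At $z=3/2$ the efficient payoff takes the values $0,1,4$ with probabilities $1/4,1/2,1/4$. The put of the twin takes the values $0$ and $3$ with equal probabilities. The inefficient branches differ, since the least feasible means are $5/6$ and $3/4$ respectively.

## 6 THE CASE OF DISCONTINUOUS PRICES

When prices jump, two wealth processes can cross without meeting, and the third-order condition is lost. Only a second-order condition remains.

THEOREM 6.1. *Let $1<z_1<\infty$ and $J:[1,z_1]\to[0,\infty)$. There is a market with $S_0\equiv1$ whose efficient frontier agrees with $J$ on $[1,z_1]$ if and only if*

$$
J(z)=c(z-1)^2+f(z)^2
$$

*for some $c>0$ and some continuous convex $f\ge0$ with $f(1)=0$. Two stocks whose prices move only at time $T$ suffice.*

*Proof.* By (2.1), $\|g\|:=(\operatorname{Var}g-c(Eg)^2)^{1/2}$ is a seminorm on the payoffs of price zero. Hence
$$f(z)=\inf\{\|X-1\|:X\in\mathcal A,\ EX=z\}$$
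is convex, with $f(1)=0$ and $f(z)^2=J(z)-c(z-1)^2$. Being also finite and lower semicontinuous on $[1,z_1]$, it is continuous there.

Conversely, put $s=c^{-1/2}$, and let $K\subset\mathbb R^2$ be the convex hull of the points $((z-1)/s,f(z))$ for $1\le z\le z_1$. This set is compact, contains $0$, and lies in the first quadrant. Therefore
$$K^*=\{y\in\mathbb R^2:1+\pi\cdot y\ge0\text{ for all }\pi\in K\}$$
contains $[-\varepsilon,\infty)^2$ for some $\varepsilon>0$. By the bipolar theorem, $K$ consists of those $\pi$ for which $1+\pi\cdot y\ge0$ on $K^*$.

We construct a random vector $R$ with support $K^*$, mean $(s,0)$ and identity covariance. Let $\gamma$ be the standard Gaussian law conditioned on $K^*$. Let $\beta_0$ be the law of $(s+U_1,U_2)$, where the $U_i$ are independent and centered with values $-\varepsilon/2$ and $2/\varepsilon$. Then $\beta_0$ has the required mean and covariance. For small $\delta>0$, the mixture $\delta\gamma+(1-\delta)\beta$ has them too, where $\beta$ is the image of $\beta_0$ under a suitable affine map close to the identity. The four atoms of $\beta$ remain in $[-\varepsilon,\infty)^2$. Let $R$ have this mixed law.

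Take the filtration that is trivial before $T$ and generated by $R$ at $T$, and put $S_i(t)=1+R_i\mathbf 1_{t=T}$. To obtain an element of $\mathcal Q$, mix the law of $R$, with a small weight, with the uniform law on a small disc near the origin, placed so that the mean is zero. The density of this mixture with respect to the law of $R$ is positive and bounded.

Now $\mathcal A=\{1+\pi\cdot R:\pi\in K\}$. The payoff $1+\pi\cdot R$ has mean $1+s\pi_1$ and variance $\pi_1^2+\pi_2^2$. Since $f$ is convex, the lowest point of $K$ above $\pi_1=(z-1)/s$ has $\pi_2=f(z)$. The frontier is therefore $c(z-1)^2+f(z)^2$. $\square$

For instance, $f(z)=(z-1)+(z-2)^+$ on $[1,3]$ produces a frontier with a kink at $z=2$. By Theorem 3.1 and Proposition 4.1 with Lemma 3.3, no continuous market and no complete market has this frontier.

## 7 CONCLUDING REMARKS

For markets with continuous prices and a square-integrable deflator, the efficient frontiers under bankruptcy prohibition have been classified. Each is described by one number, the least attainable variance, and one probability law, that of the twin deflator. The frontier formula of BJPZ thus holds far beyond complete markets. Their description of efficient portfolios as put options does not, and for zero interest rate the inefficient branch of the frontier tells exactly when it does.

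Three questions are left open. First, the risk premium in Lemma 4.2 is square integrable in time, but we do not claim that it is bounded, as it is in BJPZ. We have not determined which regular curves arise from bounded coefficients. Second, we have not classified the pairs of efficient and inefficient branches that can occur together in an incomplete market. Third, Theorem 6.1 describes bounded initial arcs only, and it leaves open the behaviour of frontiers with jumps as the target approaches its supremum.
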